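# A Sample-Size Separation in Feature Alignment Between Muon and Stable SGD

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note asks whether orthogonalizing the gradient changes what a wide network can learn from a given number of samples. Our starting point is the working draft *Separation in Feature Alignment Between Muon and SGD* [Draft]. It compares SGD with a momentum-free form of Muon [Jordan et al., 2024] for a Gaussian multi-index teacher in dimension $p$ and a student of width $m\asymp p$.

For batch size $B=o(\sqrt p)$ and residual scale $R$, Theorem 5 of [Draft] bounds the one-step angular rate of Muon above by order $\sqrt B/R$. Its Corollary 3 gives a lower bound of order $(B/p)^{3/2}/R$, up to a logarithm, under a sign hypothesis. Both concern a bounded number of steps. One-step gaps can also depend on tuning: the single-neuron gap in Theorem 1 of [Draft] disappears, to first order, when the learning rate of SGD is rescaled.

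We keep the model, the optimizers and the alignment measure of [Draft], which is the correlation between average gradient outer products (AGOPs). We compute the drift and then follow both methods from random initialization.

**Scope and contributions (informal).** Throughout, the student activation is smooth, odd and nonlinear, with positive mean slope.

- **Drift at every polynomial batch size (Theorem 1).** At nondegenerate weights we compute the mean Muon step on the student's linear part, including its sign and constant. Muon applies an explicit increasing function to the residual. For $B\le p$ the rate scales as $\sqrt{B/p}$, between the two earlier bounds.
- **Muon aligns from $O(p)$ samples (Theorem 2).** Suppose some odd power of the label is correlated with the input, and the activation meets a generic condition. At every sufficiently large fixed $B$, the student AGOP then aligns with a teacher direction. This covers teachers of arbitrarily large information exponent.
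- **Stable SGD fails with $p^{2-\varepsilon}$ samples (Theorem 3).** If the label itself is uncorrelated with the input, the AGOP alignment of SGD stays $o(1)$. This holds for every batch size and every past-dependent schedule inside the linear stability range.
- **A sharp batch-size threshold (Theorem 2).** For teachers meeting both conditions, and $B\le p^{2/3}$, large batches destroy the alignment of Muon's equilibrium. For the cubic Hermite teacher the threshold is $B\asymp\sqrt p$.

**Algorithm 1** Simplified Muon and mini-batch SGD

**Require:** $W_0$, batch size $B$, step sizes $\eta_t$. For $t=0,\dots,T-1$:

1. Draw a fresh batch and form the average gradient $\overline G_t$ of the squared loss.
2. *Muon:* take a compact SVD $\overline G_t=\mathcal U\mathcal S\mathcal V^\top$, put $Q_t=\mathcal U\mathcal V^\top$, and set $W_{t+1}=W_t-\eta_tQ_t$.
3. *SGD:* set instead $W_{t+1}=W_t-\eta_t\overline G_t$.

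**Earlier work.** Paquette et al. [2026] compute Muon's drift for matrix least squares by resolvent integrals, a tool we also use. Xie [2026] shows that, under isotropic Gaussian gradient noise and small signal, the mean polar step is a rescaled gradient. Our separation comes from the failure of that description for actual mini-batches. Advantages of spectral updates are known for anisotropic phase retrieval [Braun et al., 2026] and associative memory [Kim et al., 2026], and Kumar [2026] studies representation learning under polar updates. We know of no earlier sample-size separation for isotropic multi-index teachers.

The information exponent, the lowest positive Hermite degree of the teacher, governs online SGD for one neuron [Ben Arous et al., 2021]. The lower bounds of Barzilai and Shamir [2026] treat narrow first layers, or wide ones with the correlation loss. Here the neurons are coupled through the squared loss. The idea that a nonlinear function of the label can lower this exponent is due to earlier work, including Damian et al. [2024], Joshi et al. [2024] (other losses) and Lee et al. [2024] (batch reuse and powers of the label). We show that the polar factor supplies such a function, and we compute it. The rank-one-plus-bulk splitting of the gradient follows Ba et al. [2022], and our surrogate residual is an instance of Gaussian equivalence [Goldt et al., 2022].

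## 2 Problem Setting: Multi-index Teacher–Student

### 2.1 Setup/Model/Notation

**Teacher and student.** Let $x\sim\mathcal N(0,I_p)$, let $U\in\mathbb R^{p\times r}$ have orthonormal columns, and put $z=U^\top x$ and $y=\sigma_\star(z)$. For $W\in\mathbb R^{m\times p}$ with rows $w_j$, and $g=\phi'$, set
$$f(x)=\frac1{\sqrt m}\sum_{j=1}^m\phi(w_j^\top x),\qquad e=f-y,\qquad \overline G=\frac1{B\sqrt m}\sum_{i=1}^Be(x_i)\,g(Wx_i)\,x_i^\top .$$

**Slopes.** Put $\mathbf a=(a_j)_j=\mathbb E\,g(Wx)$, $\xi=g(Wx)-\mathbf a$ and $\Gamma=\mathbb E\,\xi\xi^\top$. Define
$$a=\frac{\|\mathbf a\|}{\sqrt m},\qquad b^2=\frac{\operatorname{tr}\Gamma}m,\qquad \rho=\frac{a^2}{b^2},\qquad n=\frac{\mathbf a}{\|\mathbf a\|},\qquad\Pi=nn^\top .$$

**Linear and nonlinear parts.** Let $v=\mathbb E\nabla f=aW^\top n$, $N=f-v^\top x$ and $\tau^2=\mathbb EN^2$. The vector $v$ is the AGOP axis of [Draft]. When the rows have equal length, it is a multiple of the row mean $\bar w$. Put
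$$\mu=\mathbb E[yz],\qquad d=\mathbb E[ex]=v-U\mu,\qquad R^2=\|d\|^2+\tau^2+\mathbb Ey^2-\|\mu\|^2 .$$

**Alignment.** Let $\Sigma_W=\mathbb E\nabla f\nabla f^\top$, $A_\star=\mathbb E\nabla\sigma_\star\nabla\sigma_\star^\top$ and $\Sigma_\star=UA_\star U^\top$. With a prime denoting the traceless part, define
$$\mathcal A(W)=\frac{\langle\Sigma_W',\Sigma_\star'\rangle_F}{\|\Sigma_W'\|_F\|\Sigma_\star'\|_F},\qquad \mathcal A_\star(u)=\frac{u^\top A_\star u}{\|u\|^2\|A_\star\|_F}\quad(0\ne u\in\mathbb R^r).$$
Thus $\mathcal A_\star(u)$ is the limiting alignment of a rank-one AGOP along $Uu$. It equals $1$ when $r=1$.

**Error notation.** Unmarked matrix norms are operator norms. We write $Y\prec s$, or $Y=O_\prec(s)$, if $(\mathbb E\|Y\|^k)^{1/k}\le C_{k,\varepsilon}p^\varepsilon s$ for all $k\ge1$ and $\varepsilon>0$. Then $\|Y\|\le p^\varepsilon s$ outside an event of superpolynomially small probability, so polynomially many such bounds hold together. Constants never depend on $p$, $B$ or $W$. The variable $Z$ is an independent standard normal.

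### 2.2 Assumptions

Assumptions 1–3 hold throughout.

**Assumption 1** (Scaling). The rank $r$ and the functions $\sigma_\star,\phi$ are fixed, and $m/p$ has a limit in $(0,\infty)$.

**Assumption 2** (Teacher). $\sigma_\star$ is $C^1$, its gradient has polynomial growth, and $A_\star\succ0$.

**Assumption 3** (Activation). $\phi$ is odd, nonlinear and $C^3$, with $g,g',g''$ bounded and $a_0:=\mathbb Eg(Z)>0$. We put $b_0^2=\operatorname{Var}g(Z)>0$, $\tau_0^2=\mathbb E\phi(Z)^2-a_0^2>0$ and $\rho_0=a_0^2/b_0^2$.

**Assumption 4** (Initialization). The rows of $W_0$ are independent and uniform on the unit sphere.

**Assumption 5** (Nondegeneracy). The index $J=\min\{j\ge0:\mathbb E[y^{2j+1}z]\ne0\}$ is finite, and $\mathcal P_J(\rho_0)\ne0$, where
$$\mathcal P_J(\rho)=\sum_{i=0}^J\frac{(2J)!}{(2J-2i)!\,(i!)^2}\Big(-\frac\rho4\Big)^i .$$

The second condition excludes at most $J$ values of $\rho_0$. For $\phi=\sin$ it holds for every $J$, because $\rho_0=1/(\cosh1-1)$ is transcendental.

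**Definition 1** (Regular weights). Fix $K\ge1$. We call $W$ *regular* if $\|W\|\le(\log p)^K$, $\|v\|\le K$ and $a,b,\tau\in[1/K,K]$.

The upper bounds follow from the row-norm and isotropy assumptions of [Draft]. The lower bounds are additional, and they keep $R$ away from zero. In Theorems 2 and 3, regularity is proved along the trajectory.

## 3 Separation in alignment: Muon vs. SGD

**Definition 2** (Polar score and mean field). For $\mathbf e\in\mathbb R^B$ let
$$q(\mathbf e)=\sqrt\rho\,\big(\rho\,\mathbf e\mathbf e^\top+\operatorname{diag}(\mathbf e)^2\big)^{-1/2}\mathbf e,$$
with the inverse taken on the range. The *polar score* of a law $\nu$ is
$$\psi_\nu(s)=\sqrt B\;\mathbb E\,q_1(s,e_2,\dots,e_B),\qquad e_i\overset{\rm iid}\sim\nu .$$
Let $\nu^\circ$ be the law of the surrogate residual $e^\circ=v^\top x+\tau Z-y$, whose second moment is $R^2$. The *mean field* is
$$F_B(v;\tau,\rho)=\mathbb E[\psi_{\nu^\circ}(e^\circ)\,x].$$

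**Theorem 1** (Mean step). *Let $W$ be regular, let $1\le B\le p^K$, and put $c_B=(p/B+\|d\|^2/R^2)^{-1/2}$. Then*
$$\mathbb E[Q^\top n]=c_B\big(F_B(v;\tau,\rho)+O_\prec(p^{-1/2})\big),\qquad \mathbb E[\overline G^\top n]=a\,d+O_\prec(p^{-1/2}).$$
*Moreover, $F_B=\kappa_Bv-U\mu_B$ with $\kappa_B=\mathbb E[\psi_{\nu^\circ}(e^\circ)Z]/\tau\asymp1$ and $\mu_B\in\mathbb R^r$. For every $\varepsilon>0$,*
$$(\kappa_B,\mu_B)=(1,\mu)/R+O(B^{-1/2+\varepsilon}).$$

**Corollary 1** (Signed angular drift). *Suppose also that the rows have equal length, and that $\bar w\neq0$ makes an angle $\theta\in(0,\pi/2)$ with the teacher subspace. Let $\theta_+$ be this angle after one step, and let $u=U^\top v/\|U^\top v\|$. Then*
$$\frac{\mathrm d}{\mathrm d\eta}\mathbb E\theta_+\Big|_{\eta=0}=-\frac a{\|v\|}\times\begin{cases}c_B\big(u^\top\mu_B\sin\theta+O_\prec(p^{-1/2})\big)&\text{for Muon},\\[2pt] a\big(u^\top\mu\,\sin\theta+O_\prec(p^{-1/2})\big)&\text{for SGD}.\end{cases}$$

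*Proof.* The new row mean is proportional to $v-\eta aQ^\top n$, or to $v-\eta a\overline G^\top n$ for SGD. The gradient of the angle at $v$ has norm $1/\|v\|$ and is orthogonal to $v$. Its teacher component is $-Uu\sin\theta/\|v\|$. Pair it with the formulas of Theorem 1. □

When $\mu\ne0$ and $B$ is large, the two drifts thus agree to leading order up to a scalar factor. When $\mu=0$, the leading term of SGD vanishes, while that of Muon need not.

**Theorem 2** (Muon: linear sample size and batch threshold). *Under Assumptions 1–5 there are constants $B_0,c,C>0$, an integer $\ell$, and nonzero vectors $v_\infty,v_B\in\mathbb R^r$ for $B\ge B_0$, all independent of $p$, such that*
$$v_B=B^{-\ell/2}(v_\infty+o(1))\qquad(B\to\infty)$$
*and the following holds. Here $\ell=0$ if $J=0$, and $\ell\in\{1,3,\dots,2J-1\}\cup\{2J\}$ otherwise.*

*Let $B_0\le B\le p^{2/3}$ and $p^{-3/10}\le\delta\le1/2$. Run Muon with*
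$$\eta=c\,\delta^2\sqrt{B/p},\qquad T=\big\lceil C\,p\,\delta^{-2}\log(1/\delta)/B\big\rceil .$$
*With probability $1-o(1)$ as $p\to\infty$, we have $\|v(W_T)-Uv_B\|\le\delta$. On the same event:*

*(i) For fixed $B$ and $\varepsilon>0$, a small constant $\delta$ gives $\mathcal A(W_T)\ge\mathcal A_\star(v_B)-\varepsilon$, using $TB=O(p)$ samples.*

*(ii) If $\delta=o(\max\{B^{-\ell/2},p^{-1/4}\})$, then*
$$\mathcal A(W_T)=\mathcal A_\star(v_B)\Big(1+\frac{b_0^4}{m\|v_B\|^4}\Big)^{-1/2}+o(1).$$
*This is $\mathcal A_\star(v_B)+o(1)$ if $B^\ell/\sqrt p\to0$, and $o(1)$ if $B^\ell/\sqrt p\to\infty$.*

**Theorem 3** (SGD: no alignment below quadratic sample size). *Suppose Assumptions 1–4 hold and $\mu=0$. Fix $\varepsilon\in(0,1/2)$. Run SGD with any batch size and with step sizes, possibly depending on earlier batches, that satisfy*
$$0\le\eta_t\,a_0^2(1+p/B)\le2-\varepsilon. \tag{1}$$
*With probability $1-o(1)$, we have $|\mathcal A(W_t)|\le p^{-1/2+\varepsilon}$ for all $t$ with $tB\le p^{2-\varepsilon}$.*

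Up to the margin $\varepsilon$, condition (1) is the whole mean-square stability range of Gaussian least squares with curvature $a_0^2$.

**Remark 1** (Teachers covered). The teachers of [Draft] are odd with Lipschitz gradient. For them, $J<\infty$ if and only if $\mathbb E[z\mid y]\not\equiv0$. Indeed, the vector measure $\mathbb E[z;\,y\in\cdot\,]$ has vanishing even moments by symmetry. It has exponential tails, so its moments determine it.

Theorems 2 and 3 both cover single-index teachers of any odd information exponent $k\ge3$. Take $\sigma_\star(z)=z+h(z)$, where $h$ is smooth, odd and compactly supported, and cancels the Hermite coefficients below degree $k$ but not the $k$th. Since $y-z$ is bounded, $\mathbb E[z\mid y]\not\equiv0$. For $\sigma_\star(z)=z^3-3z$, Example 1 below gives Theorem 2 with $\ell=1$ for every activation in Assumption 3.

**Remark 2** (Optimality and limits). The order $p$ in Theorem 2(i) is optimal. With $o(p)$ samples and uniformly random $U$, the projection of $U$ on the span of the inputs tends to zero in probability. Given the data, the rest of $U$ is rotation invariant in the orthogonal complement.

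Theorem 2 finds one teacher direction and does not assert small loss. Theorem 3 concerns the AGOP, and says nothing about other statistics of $W_t$ or about steps violating (1).

## 4 Structure of the wide student

### 4.1 Concentration and the law of the residual

For a batch, put $X=p^{-1/2}[x_1,\dots,x_B]$ and $\Xi=m^{-1/2}(I-\Pi)[\xi(x_1),\dots,\xi(x_B)]$. We use Gaussian concentration, net arguments and Bernstein's inequality as in Vershynin [2018]. We also use Burkholder's inequality: $\|\sum_iY_i\|_{L^k}^2\le C_k\sum_i\|Y_i\|_{L^k}^2$ for Euclidean martingale differences and $k\ge2$.

**Lemma 1** (Basic estimates). *Suppose $\|W\|\le(\log p)^K$.*

*(a) We have $\nabla N=W^\top\xi/\sqrt m$, $\sup_x\|\nabla^2f\|\prec p^{-1/2}$ and $\|\Gamma\|\prec1$. Also $e,N,u^\top\xi\prec1$ for every unit $u$.*

*(b) $\mathbb E(\xi^\top Ax)^2\prec\|A\|_F^2$ for every $A\in\mathbb R^{m\times p}$.*

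*(c) If $\zeta(x)\prec1$ and $d_\zeta=\mathbb E[\zeta x]$, then*
$$\Big\|\sum_i\zeta(x_i)x_i\Big\|^2=p\sum_i\zeta(x_i)^2+B^2\|d_\zeta\|^2+O_\prec\big(B\sqrt p+B^{3/2}\|d_\zeta\|\big).$$

*(d) If $W$ is regular, then $X^\top X-I$ and $\Xi^\top\Xi-b^2I$ are $O_\prec(\sqrt{B/p}+B/p)$.*

*Proof.* (a) Differentiate $f$. The functions $f,N,\xi$ are centered and $O(\|W\|)$-Lipschitz, so Gaussian concentration applies.

(b) Let $V=A^\top\xi$. Two Gaussian integrations by parts give
$$\mathbb E(x^\top V-\operatorname{div}V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2\prec\|A\|_F^2 .$$
The function $\operatorname{div}V=\sum_jg'(w_j^\top x)(AW^\top)_{jj}$ is odd and $O_\prec(\|A\|_F)$-Lipschitz, so it obeys the same bound.

(c) Write $\zeta(x_i)x_i=d_\zeta+Y_i$, and note that $\|d_\zeta\|\le\|\zeta\|_{L^2}$. For the diagonal terms use $\|x_i\|^2=p+O_\prec(\sqrt p)$. The other terms sum to
$$B(B-1)\|d_\zeta\|^2+2(B-1)\sum_id_\zeta^\top Y_i+2\sum_lY_l^\top\sum_{i<l}Y_i .$$
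We have $u^\top Y_l\prec\|u\|$ for fixed $u$, and $\sum_{i<l}Y_i\prec\sqrt{Bp}$. Burkholder's inequality bounds the last two terms.

(d) For unit $u\in\mathbb R^B$, the variable $\|\Xi u\|$ is an $O_\prec(p^{-1/2})$-Lipschitz function of the batch. Its second moment is $\operatorname{tr}((I-\Pi)\Gamma)/m=b^2+O_\prec(1/p)$. Apply Gaussian concentration on a $1/4$-net of at most $9^B$ vectors. The argument for $X$ is the same. □

For regular $W$, define $\tilde e=e\,(1+n^\top\xi/(a\sqrt m))=e+O_\prec(p^{-1/2})$. Then
$$\overline G^\top n=\frac aB\sum_i\tilde e(x_i)x_i,\qquad \tilde d:=\mathbb E[\tilde ex]=d+O_\prec(p^{-1/2}). \tag{2}$$
This proves the SGD formula in Theorem 1.

**Lemma 2** (Gaussian surrogate). *Let $W$ be regular, $u$ a unit vector, and $\mathcal I$ a half-line with endpoint $s$. Then*
$$|\mathbb P(e\in\mathcal I)-\mathbb P(e^\circ\in\mathcal I)|+\big|\mathbb E\big[u^\top x\,(\mathbf 1_{\mathcal I}(e)-\mathbf 1_{\mathcal I}(e^\circ))\big]\big|\prec p^{-1/2}(1+|s|)^{-5}.$$
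*In particular, $\mathbb Ee^2=R^2+O_\prec(p^{-1/2})$, and $\mathbb P(|e|\ge1)\gtrsim1$ for large $p$. Also $\mathbb P(|e|\le p^{-10})\prec p^{-9}$.*

*Proof.* Let $x'$ be the projection of $x$ onto the orthogonal complement of $u$, $v$ and the columns of $U$. By Lemma 1(a), the derivative of $N$ in a fixed direction is $O_\prec(p^{-1/2})$, and so is its Hessian. Taylor's formula gives $N(x)-N(x')\prec p^{-1/2}$. Thus $N(x')$, which is odd, has mean zero and standard deviation $\tau'=\tau+O_\prec(p^{-1/2})$.

We use Theorem 2.2 of Chatterjee [2009]. A $C^2$ function $h$ of a standard Gaussian vector, with finite fourth moment, is within total variation distance
$$2\sqrt5\,(\mathbb E\|\nabla h\|^4)^{1/4}(\mathbb E\|\nabla^2h\|^4)^{1/4}/\operatorname{Var}h$$
of the normal law with the same mean and variance. For $N(x')$ this distance is $O_\prec(p^{-1/2})$. We can therefore construct $Z$, with $(x',Z)$ independent of $x-x'$, so that $N(x')=\tau'Z$ except with probability $O_\prec(p^{-1/2})$. The pair $(u^\top x,e^\circ)$ depends only on $x-x'$ and $Z$, so its law is unchanged.

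Since $e^\circ$ has bounded density, the event $\mathbf 1_{\mathcal I}(e)\ne\mathbf 1_{\mathcal I}(e^\circ)$ has probability $O_\prec(p^{-1/2})$. It forces $\max(|e|,|e^\circ|)\ge|s|$, so its probability is also $O_\prec((1+|s|)^{-k})$ for every $k$. Interpolate between these bounds and apply Hölder's inequality.

For the last claim, let $\nabla_\perp$ be the gradient orthogonal to the teacher subspace. The Poincaré inequality gives $\mathbb E\|\nabla_\perp f\|^2\ge\tau^2-O_\prec(1/p)$. By the Hessian bound and concentration, $\|\nabla_\perp f\|\ge\tau/2$ except with superpolynomially small probability. Put $s=p^{-10}$, and choose a smooth increasing $\zeta$ with $|\zeta|\le2s$ and $\zeta'\ge\mathbf 1_{[-s,s]}$. Since $\nabla_\perp e=\nabla_\perp f$,
$$\mathbb E\big[\zeta'(e)\|\nabla_\perp f\|^2\big]=\mathbb E\big[\zeta(e)(x^\top\nabla_\perp f-\operatorname{div}\nabla_\perp f)\big]\prec s\sqrt p .\qquad\square$$

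### 4.2 AGOP structure near initialization

By parity, $\xi_k$ has only Hermite degrees $\ge2$, and $N_k:=\phi(w_k^\top x)-a_kw_k^\top x$ has only degrees $\ge3$. For row norms in $[1/2,2]$ it follows that
$$|\Gamma_{jk}|\lesssim(w_j^\top w_k)^2,\qquad |\mathbb E[N_k\,h(w_j^\top x)]|\lesssim|w_j^\top w_k|^3\,\|h(w_j^\top x)\|_{L^2}. \tag{3}$$

Under Assumption 4, the following hold at $W_0$ with probability $1-o(1)$:

- $\|W_0\|=O(1)$ and $\|v\|=a_0+o(1)$.
- $\|U^\top v\|$, $\|U^\top w_j\|$, $|v^\top w_j|$ and $|w_j^\top w_k|$ for $j\ne k$ are all at most $p^{-1/2}\log p$.
- $\sum_{j,k}(w_j^\top w_k)^2=m+m^2/p+o(m)$.

The first two are standard sub-Gaussian bounds. The third is Chebyshev's inequality, since the inner products are pairwise independent. We condition on such a $W_0$ from now on.

**Lemma 3** (Stability and alignment). *Let $\|W\|\le(\log p)^K$ and $\varepsilon_W=p^{-1/2}(1+\|W-W_0\|_F)$. Then*
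$$m^{-1/2}\|\mathbf a-a_0\mathbf 1\|+|b-b_0|+|\tau-\tau_0|\prec\varepsilon_W .$$
*If $\varepsilon_W\le p^{-c}$ for a fixed $c>0$, then*
$$\mathcal A(W)=(1+o(1))\,\frac{v^\top\Sigma_\star v+O_\prec(1/p)}{\|A_\star\|_F\sqrt{\|v\|^4+b_0^4/m}}. \tag{4}$$

*Proof.* At $W_0$ we have $\mathbf a=a_0\mathbf 1$ and $b=b_0$. By (3), also $\tau=\tau_0+O_\prec(p^{-1/2})$ and $\|\Gamma-b_0^2I\|_F\prec1$.

The map $W\mapsto g(Wx)$ is Lipschitz from the Frobenius norm to $L^2$. This controls $\mathbf a$ and $b$. Together with $\|\Gamma\|\prec1$, it gives $\|\Gamma(W)-\Gamma(W_0)\|_F\prec\|W-W_0\|_F$. The derivative of $f$ in a weight direction $A$ is $m^{-1/2}\xi^\top Ax$ plus a linear function of $x$. Lemma 1(b), applied along the segment from $W_0$ to $W$, therefore controls $\tau$.

Next, $\Sigma_W=vv^\top+H$ with $H=W^\top\Gamma W/m$. We have $\|H\|\prec1/p$ and $\|H-b_0^2W_0^\top W_0/m\|_F\prec\varepsilon_Wp^{-1/2}$. The third property of $W_0$ gives $\|H'\|_F^2=(1+o(1))b_0^4/m$. The cross term $v^\top H'v\prec\|v\|^2/p$ is negligible compared with $\|v\|^4+1/m$. Finally, $\Sigma_\star$ has rank $r$, so $\langle\Sigma_W',\Sigma_\star'\rangle_F=v^\top\Sigma_\star v+O_\prec(1/p)$. □

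## 5 SGD

This section proves Theorem 3. Let $T=\lfloor p^{2-\varepsilon}/B\rfloor$, and let $\mathbb E_t$ denote expectation given the past. Condition (1) gives $\eta_t\lesssim\min(1,B/p)$.

We say that an increment $\Theta_t$ has *type* $(\alpha,\beta)$ if, conditionally on the past and in Euclidean norm,
$$\mathbb E_t\Theta_t\prec\eta_t\alpha,\qquad\Theta_t-\mathbb E_t\Theta_t\prec\sqrt{\eta_t}\,\beta .$$

**Lemma 4** (Accumulation and restoring force).

*(a) For increments of type $(\alpha,\beta)$, all partial sums up to time $T$ are $O_\prec(p^{1-\varepsilon}\alpha+p^{(1-\varepsilon)/2}\beta)$.*

*(b) Let $V_{t+1}=(1-\gamma_t)V_t+\Theta_t$ be scalar, with $\gamma_t$ determined by the past and $c\eta_t\le\gamma_t\le2-c$. If $\Theta_t$ has type $(s,s)$ and $V_0\prec s$, then $\max_{t\le T}|V_t|\prec s$.*

*Proof.* Part (a) follows from Burkholder's inequality and $T\max_t\eta_t\lesssim p^{1-\varepsilon}$.

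For (b), fix an even $k$ and put $s'=p^{\varepsilon'}s$ with $\varepsilon'>0$. The conditional mean $M=\mathbb E_tV_{t+1}$ satisfies $|M|\le(1-c'\eta_t)|V_t|+\eta_ts'$. The binomial formula gives
$$\mathbb E_tV_{t+1}^k\le M^k+C\eta_t(M^{k-2}s'^2+s'^k).$$
This is at most $V_t^k$ if $|V_t|/s'$ exceeds a large constant, and is $O(s'^k)$ otherwise. Hence $\mathbb EV_t^k\lesssim p^2s'^k$ and $\mathbb E\max_tV_t^k\lesssim p^4s'^k$. Take $k$ large and $\varepsilon'$ small. □

*Proof of Theorem 3.* Put $L=p^{\varepsilon/20}$. Freeze the process, by setting $\eta_t=0$, as soon as one of the following bounds fails:
$$\begin{gathered}\|W\|\le K_1,\qquad\|W-W_0\|_F\le p^{1/2-\varepsilon/4},\qquad\max_j\big|\|w_j\|-1\big|\le p^{-\varepsilon/4},\\ \|U^\top v\|,\ \max_j\|U^\top w_j\|,\ \max_j|v^\top w_j|\le Lp^{-1/2}.\end{gathered}\tag{5}$$
The constant $K_1$ is chosen in Step 4. Under (5), Lemma 3 shows that $W$ is regular, with $a=a_0+o(1)$ and $\tau=\tau_0+o(1)$. We prove that, with probability $1-o(1)$, the frozen process satisfies (5) up to time $T$. A subscript $+$ denotes the next iterate, and $\Delta=W_+-W$.

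**Step 1 (Mean of the bulk gradient).** Gaussian integration by parts gives
$$E:=\mathbb E[e\,\xi x^\top]=m^{-1/2}\Gamma W+\operatorname{diag}\big(\mathbb E[f\,g'(w_j^\top x)]\big)W-\mathbb E[y\,\xi x^\top].$$
By (3) and $\sum_k(w_j^\top w_k)^2\lesssim1$, the absolute row sums of $\Gamma$ are bounded. For the same reason,
$$|\mathbb E[f\,g'(w_j^\top x)]|\lesssim|v^\top w_j|+m^{-1/2}\lesssim Lp^{-1/2}.$$

For the last term of $E$, condition on $z$. Then $w_j^\top x$ is Gaussian with mean $s=w_j^\top Uz$ and variance at least $1/4$. By parity, $\mathbb E[\xi_j\mid z]=\text{const}+O(s^2)$ and $\mathbb E[g'(w_j^\top x)\mid z]=\text{const}\cdot s+O(s^2)$. Since $\mathbb E[yz]=0$,
$$\mathbb E[y\xi_jx]=U\,\mathbb E[y\xi_jz]+(I-UU^\top)w_j\,\mathbb E[y\,g'(w_j^\top x)]=O(\|U^\top w_j\|^2).$$
Combining the three terms gives
$$\|E\|\lesssim L^2p^{-1/2},\qquad\max_j\|(EU)_{j,*}\|\lesssim L^2/p. \tag{6}$$

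**Step 2 (Row norms).** Row $j$ of $\Delta$ has mean $-\eta(a_jv+E_{j,*})/\sqrt m$ and satisfies
$$\Delta_j\prec\eta(1+\sqrt{p/B})/\sqrt m\lesssim\sqrt{\eta/p}.$$
Its fluctuation in a fixed unit direction is $O_\prec(\eta/\sqrt{Bm})=O_\prec(\sqrt\eta/p)$. Put $\vartheta=L^2/p$. By (5) and (6), the increment $2w_j^\top\Delta_j+\|\Delta_j\|^2$ of $\|w_j\|^2$ has type $(\vartheta,\vartheta)$. Lemma 4(a) gives $\|w_j\|-1\prec L^2p^{-\varepsilon}$.

Each $a_j$ is a bounded function of $\|w_j\|^2$ that is $C^2$ near $1$. By second-order Taylor expansion, the increments of $a_j$, $a^2$ and $m\Pi_{jk}=a_ja_k/a^2$ also have type $(\vartheta,\vartheta)$. For the last of these, the event $a_+<a_0/2$ is negligible: its probability is $O_\prec((\sqrt\eta\,\vartheta)^l)$ for every $l$, while $|m\Pi_{jk}|\le m$.

**Step 3 (The linear part).** From $v=W^\top\mathbf a/\sqrt m$ and (2),
$$v_+-v=-\frac{\eta a^2}B\sum_i\tilde e(x_i)x_i+m^{-1/2}W_+^\top(\mathbf a_+-\mathbf a).$$
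The last term has type $(\vartheta,\vartheta)$, by Step 2 and $\|\Delta\|_F\prec\sqrt\eta$.

Let $\Theta$ denote any scalar increment of type $(p^{-1/2},p^{-1/2})$. Since $d=v$ and $\eta/\sqrt B\lesssim\sqrt{\eta/p}$, every bounded $u$ determined by the past satisfies
$$u^\top v_+=(1-\eta a^2)\,u^\top v+\Theta .$$
Also $v_+-v\prec\sqrt\eta$. Hence both $v^\top\Delta_j$ and $(v_+-v)^\top\Delta_j$ are of the form $\Theta$, so $v^\top w_j$ obeys the same recursion. Lemma 4(b) gives
$$U^\top v\prec p^{-1/2},\qquad v^\top w_j\prec p^{-1/2}.$$

Lemma 1(c) and $\eta(1+p/B)\lesssim1$ give
$$\|v_+-v\|^2=\eta^2a^4\Big(\|v\|^2+\frac pB\,\mathbb Ee^2\Big)+\Theta .$$
Here $\mathbb Ee^2=\|v\|^2+\mathbb E(N-y)^2\le\|v\|^2+C_0$, with $C_0=(2\tau_0+\|y\|_{L^2})^2$. Put $C_1=\max(4C_0/\varepsilon,\,2a_0^2)$. By (1),
$$\|v_+\|^2-C_1\le\big(1-\tfrac\varepsilon2\eta a^2\big)\big(\|v\|^2-C_1\big)+\Theta .$$
Compare this with the corresponding equality started at zero. Lemma 4(b) gives $\|v\|^2\le C_1+o(1)$ at all times, with probability $1-o(1)$. The constant $C_1$ does not depend on $K_1$.

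**Step 4 (The bulk).** Write $W=Y+nv^\top/a$ with $Y=(I-\Pi)W$. The moving projection removes the large rank-one part of the gradient exactly:
$$Y_+-Y=-\frac\eta{B\sqrt m}\sum_ie(x_i)(I-\Pi)\xi(x_i)x_i^\top-(\Pi_+-\Pi)W_+ . \tag{7}$$
By Step 2, each row of the second term has type $(\vartheta p^{-1/2},\vartheta p^{-1/2})$. Its partial sums therefore have rows $O_\prec(L^2p^{-1/2-\varepsilon})$ and Frobenius norm $O_\prec(L^2p^{-\varepsilon})$.

The matrix $I-\Pi$ has bounded absolute row sums. By (6), the first term of (7), multiplied by $U$, has rows of type $(L^2p^{-3/2},p^{-1})$. So the rows of $YU$ stay $O_\prec(p^{-1/2})$. Since $|n_j|\lesssim p^{-1/2}$, we get $U^\top w_j\prec p^{-1/2}$.

In operator norm, the conditional means of the first term sum to $O(L^2p^{-\varepsilon})$. For the fluctuations, replace $e$ by $e\mathbf 1\{|e|\le L\}$. With probability $1-o(1)$ this changes no sample, and it changes the means superpolynomially little. Test against fixed unit vectors on both sides. Each of the at most $p^{2-\varepsilon}$ samples then contributes a martingale difference with conditional sub-exponential norm $O(Lp^{-3/2})$. Bernstein's inequality, with a union bound over times and over nets of size $e^{O(p)}$, bounds all partial sums by
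$$O\big(Lp^{-3/2}(\sqrt{p^{3-\varepsilon}}+p)\big)=O(Lp^{-\varepsilon/2}).$$
Thus $\|W_t\|\le\|W_0\|+\sqrt{C_1}/a_0+o(1)$, which determines $K_1$. Also $\|W_t-W_0\|_F\lesssim Lp^{1/2-\varepsilon/2}$.

**Step 5 (Conclusion).** Every bound in (5) has been improved, so with probability $1-o(1)$ the process is never frozen. By (4), $|\mathcal A(W_t)|\lesssim L^2p^{-1/2}$ for all $t\le T$. □

## 6 MUON

### 6.1 The polar score

For $S\succeq0$ and any vector $h$, the identity $s^{-1/2}=\frac2\pi\int_0^\infty(s+t^2)^{-1}\mathrm dt$ and the Sherman–Morrison formula give
$$(hh^\top+S)^{-1/2}h=\frac2\pi\int_0^\infty\frac{(S+t^2)^{-1}h}{1+h^\top(S+t^2)^{-1}h}\,\mathrm dt. \tag{8}$$
This vector has norm at most $1$. By Jensen's inequality for the spectral measure, its inner product with $h/\|h\|$ is at least $(1+\|S\|/\|h\|^2)^{-1/2}\ge1-\|S\|/(2\|h\|^2)$. Hence
$$\big\|\,\|h\|(hh^\top+S)^{-1/2}h-h\,\big\|\le\|S\|^{1/2}. \tag{9}$$
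With $h_t(s)=s^2/(s^2+t^2)$, formula (8) gives
$$q_1(\mathbf e)=\frac{2\sqrt\rho}\pi\int_0^\infty\frac{e_1}{e_1^2+t^2}\,\frac{\mathrm dt}{1+\rho\sum_ih_t(e_i)}. \tag{10}$$
We will use the bounds $\min(1,s^2)\le(1+t^2)h_t(s)\le\max(1,s^2)$.

**Lemma 5** (Shape and stability of the score). *Let $\rho$ range over a compact subset of $(0,\infty)$, and let $\nu(|s|\ge1)\ge c_0>0$. Then $\psi_\nu$ is odd and nondecreasing. With $\lambda=\psi_\nu(1)$ and $\chi(s)=\psi_\nu(s)-\lambda s$,*
$$|\lambda|\lesssim1,\qquad|\chi(s)|\lesssim B^{-1/2}(1+|s|^3).$$
*For two such pairs $(\nu,\rho)$ and $(\nu',\rho')$, the differences $\lambda-\lambda'$ and $\chi-\chi'$ obey these bounds multiplied by*
$$\mathfrak d=|\rho-\rho'|+\sup_{\mathcal I}\,(1+|s|)^5|\nu(\mathcal I)-\nu'(\mathcal I)|,$$
*where $\mathcal I$ ranges over half-lines and $s$ is the endpoint of $\mathcal I$.*

*Proof.* Oddness is clear. For $s>0$, rescaling $t$ in (10) gives
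$$q_1(s,e_2,\dots,e_B)=\frac{2\sqrt\rho}\pi\int_0^\infty\frac{\mathrm dt}{\rho+(1+t^2)\big(1+\rho\sum_{i\ge2}h_{st}(e_i)\big)},$$
which is positive and nondecreasing in $s$.

Writing the last factor of (10) as a Laplace integral gives
$$\psi_\nu(s)=\frac2\pi\sqrt{\frac B\rho}\int_0^\infty\!\!\int_0^\infty \exp(-u/\rho)\,\Psi(s)\,\mathcal L^{B-1}\,\mathrm du\,\mathrm dt,$$
where
$$\Psi(s)=\frac{s\exp(-uh_t(s))}{s^2+t^2},\qquad\mathcal L=\int\exp(-uh_t)\,\mathrm d\nu .$$
Put $\alpha=\min(u,1)/(1+t^2)$. The hypothesis on $\nu$ gives $\mathcal L\le\exp(-c\alpha)$, so $\mathcal L^{B-1}\lesssim\exp(-cB\alpha)$.

The function $1-\exp(-uh_t(s))$ increases in $|s|$ and is at most $(1+u)\alpha(1+s^2)$. Integration by parts gives $|\mathcal L-\mathcal L'|\lesssim\mathfrak d(1+u)\alpha$, and hence
$$|\mathcal L^{B-1}-\mathcal L'^{B-1}|\lesssim\mathfrak d\,(1+u)\exp(-cB\alpha/2).$$
The weight $\rho^{-1/2}\exp(-u/\rho)$ and its $\rho$-derivative are $O(\exp(-cu))$. All the $u$-integrals are therefore controlled by
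$$\int_0^\infty(1+u)^2\exp(-cu-cB\alpha/2)\,\mathrm du\lesssim\min\{1,(1+t^2)/B\}.$$
For $\lambda$, use $\Psi(1)\le(1+t^2)^{-1}$. For $\chi$, use
$$|\Psi(s)-s\Psi(1)|\lesssim\begin{cases}|s|/(s^2+t^2)+|s|,&t<1,\\(1+u)(1+|s|^3)\,t^{-4},&t\ge1.\end{cases}$$
The second case follows by differentiating $\Psi(s)/s$ in $s^2$. Integrating in $t$ gives all four bounds. □

**Lemma 6** (Structure of the mean field). *Let $\|v\|$ be bounded, and let $\tau,\rho$ lie in a compact subset of $(0,\infty)$. Then the assertions of Theorem 1 about $\kappa_B$ and $\mu_B$ hold. Moreover,*
$$F_B=\lambda\,(v-U\mu-\Phi), \tag{11}$$
*where $\lambda\asymp1$ is $O(1)$-Lipschitz in $(v,\tau,\rho)$, and $\Phi$ has norm and Lipschitz constant $O(B^{-1/2})$.*

*Proof.* Apply Lemma 5 to $\nu^\circ$, and write $\psi=\psi_{\nu^\circ}$. Jensen's inequality in (10) gives $\lambda\gtrsim\sqrt B\int_0^\infty(1+t^2+CB)^{-1}\mathrm dt\gtrsim1$. Since $\mathbb E[e^\circ x]=d$, formula (11) holds with $\Phi=-\mathbb E[\chi(e^\circ)x]/\lambda$.

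Given $x$, the variable $e^\circ$ has a Gaussian density. Differentiating this density in a direction $(\dot v,\dot\tau)$ inserts the factor $(\dot v^\top x\,Z+\dot\tau(Z^2-1))/\tau$ in expectations. Hence $\nu^\circ$ is Lipschitz in $(v,\tau)$ for the distance $\mathfrak d$. For fixed $\chi$, it also follows that $\mathbb E[\chi(e^\circ)x]$ is $O(B^{-1/2})$-Lipschitz. Lemma 5 now gives the Lipschitz claims.

Let $x_\perp,v_\perp$ be the components orthogonal to the teacher subspace. Given $z$, the variable $e^\circ$ depends on $(x_\perp,Z)$ only through its inner product with $(v_\perp,\tau)$. So $\mathbb E[\psi(e^\circ)x_\perp]=\kappa_Bv_\perp$, and $F_B-\kappa_Bv$ lies in the teacher subspace.

Integration by parts shows that $\kappa_B$ is the integral of the density of $e^\circ$ against $\mathrm d\psi$. This density is bounded below on $[-1,1]$, so $\kappa_B\gtrsim\lambda$. Also $\kappa_B=\lambda+O(B^{-1/2})$ and $\mu_B=\lambda\mu+O(B^{-1/2})$.

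Finally, let $\mathbf e$ consist of $B$ independent copies of $e^\circ$. By (9), $|\mathbf e^\top q(\mathbf e)-\|\mathbf e\||\lesssim\|\mathbf e\|_\infty$. Therefore
$$\lambda R^2+O(B^{-1/2})=\mathbb E[e^\circ\psi(e^\circ)]=B^{-1/2}\,\mathbb E[\mathbf e^\top q(\mathbf e)]=R+O(B^{-1/2+\varepsilon}).\qquad\square$$

### 6.2 The mean Muon step

*Proof of Theorem 1.* Only the formula for $\mathbb E[Q^\top n]$ remains. Fix a small $\varepsilon>0$. Steps 2–4 treat $B\le p^{1-\varepsilon}$, and Step 5 treats larger batches.

**Step 1 (Rank-one splitting).** Let $\mathbf e,\tilde{\mathbf e}\in\mathbb R^B$ collect the batch values of $e,\tilde e$. Put
$$D=\operatorname{diag}(\mathbf e),\qquad\mathbf k=\sqrt\rho\,\tilde{\mathbf e},\qquad S_X=X^\top X,\qquad S_\Xi=\Xi^\top\Xi/b^2 .$$
The matrix $G=B\overline G/(b\sqrt p)$ has polar factor $Q$. It satisfies $G^\top n=X\mathbf k=:h$ and $(I-\Pi)G=\Xi DX^\top/b$. Hence
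$$Q^\top n=(hh^\top+S)^{-1/2}h,\qquad S=XDS_\Xi DX^\top. \tag{12}$$
Lemma 1(c) gives
$$\|X\tilde{\mathbf e}\|^2=\|\tilde{\mathbf e}\|^2+B^2\|\tilde d\|^2/p+O_\prec\big(Bp^{-1/2}+B^{3/2}\|\tilde d\|/p\big). \tag{13}$$

**Step 2 (The nonlinear correction).** Let $B\le p^{1-\varepsilon}$ and $\Lambda=p^{\varepsilon/4}$. By Lemmas 1 and 2, the following hold with probability $1-O(p^{-7})$:

- $\|S_X-I\|$, $\|S_\Xi-I\|$ and $\max_i|\tilde e_i/e_i-1|$ are at most $\Lambda\sqrt{B/p}=o(1)$.
- $p^{-10}\le|e_i|\le\Lambda$ for all $i$.
- $\Lambda^2(1+\|\mathbf e\|^2)\ge B$.

The last is trivial for $B\le\Lambda^2$. Otherwise it follows from Chernoff's bound and $\mathbb P(|e|\ge1)\gtrsim1$. We work on this event.

Put $\omega=(DS_\Xi DS_X+t^2)^{-1}\mathbf k$, so that $(S+t^2)^{-1}h=X\omega$. By (8),
$$Q^\top n=X\Big(\frac{\mathbf k}{\|X\mathbf k\|}+\mathcal R\Big),\qquad\mathcal R=\frac2\pi\int_0^\infty\Big[\frac\omega{1+\mathbf k^\top S_X\omega}-\frac{\mathbf k}{t^2+\mathbf k^\top S_X\mathbf k}\Big]\mathrm dt. \tag{14}$$

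Fix $\mathbf e$, and regard $S_X$, $S_\Xi$ and the ratios $\tilde e_i/e_i$ as complex variables within a small constant $c$ of $I$, $I$ and $1$. At the center of this neighborhood, $\mathcal R$ equals $\mathcal R_0:=q(\mathbf e)-\mathbf e/\|\mathbf e\|$. We claim that throughout the neighborhood
$$\|\mathcal R\|\lesssim\Lambda^2B^{-1/2}\log p. \tag{15}$$

Let $M=D^2+t^2$ and $\mathcal J=\rho\,\mathbf e^\top M^{-1}\mathbf e$. Then
$$S_X\omega=(DS_\Xi D+t^2S_X^{-1})^{-1}\mathbf k,\qquad DS_\Xi D+t^2S_X^{-1}=M^{1/2}(I+O(c))M^{1/2}.$$
For small $c$ it follows that
$$|1+\mathbf k^\top S_X\omega|\gtrsim1+\mathcal J,\qquad\|\omega\|\lesssim\frac{\sqrt{\mathcal J}}{t+p^{-10}},\qquad|t^2+\mathbf k^\top S_X\mathbf k|\gtrsim t^2+\|\mathbf e\|^2 .$$

For $t\le\Lambda$ we have $1+\mathcal J\gtrsim B/\Lambda^4$. The first term of the integrand thus contributes $O(\Lambda^2B^{-1/2}\log p)$. The second contributes $O(\min\{1,\Lambda/\|\mathbf e\|\})=O(\Lambda^2B^{-1/2})$.

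For $t\ge\Lambda$ we have $t^2\mathcal J\asymp\|\mathbf e\|^2$. Write $t^2\omega=\mathbf k-\zeta$, where $\zeta=DS_\Xi DS_X\omega$ has norm $O(\Lambda^2\|\mathbf e\|/t^2)$. The integrand becomes
$$\frac{\mathbf k-\zeta}{t^2+\mathbf k^\top S_X(\mathbf k-\zeta)}-\frac{\mathbf k}{t^2+\mathbf k^\top S_X\mathbf k}.$$
Both denominators have modulus $\gtrsim t^2+\|\mathbf e\|^2$. The difference is therefore $O(\|\zeta\|/(t^2+\|\mathbf e\|^2))=O(\Lambda^3B^{-1/2}t^{-2})$. This proves (15).

These bounds are uniform and integrable, so $\mathcal R$ is holomorphic. Apply Cauchy's estimate on the complex line through the center and the actual parameters. It gives
$$\|\mathcal R-\mathcal R_0\|\lesssim\Lambda\sqrt{B/p}\cdot\Lambda^2B^{-1/2}\log p=\Lambda^3p^{-1/2}\log p .$$

**Step 3 (The normalization).** Let $\beta=c_B\sqrt{p/B}=(1+B\|d\|^2/(pR^2))^{-1/2}=1-O(B/p)$. By Lemma 2, $\|\mathbf e\|^2=BR^2+O_\prec(\sqrt B)$. So (13) gives
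$$\|X\tilde{\mathbf e}\|^2=\beta^{-2}\|\mathbf e\|^2+O_\prec(Bp^{-1/2}).$$
If $B>2\Lambda^2$, then $\|\mathbf e\|^2\ge B/(2\Lambda^2)$, and hence
$$\mathbf k/\|X\mathbf k\|=\beta\,\mathbf e/\|\mathbf e\|+O_\prec(\Lambda^2p^{-1/2}).$$
For $B\le2\Lambda^2$, this follows directly from the first property in Step 2. By (15), $(1-\beta)\mathcal R_0\prec\Lambda^2p^{-1/2}$. Thus (14) becomes
$$Q^\top n=X\big(\beta\,q(\mathbf e)+O_\prec(\Lambda^3p^{-1/2})\big).$$

**Step 4 (Expectation).** For unit $u$ we have $X^\top u\prec\sqrt{B/p}$. The excluded event is negligible, since $\|Q^\top n\|\le1$ and $\|q\|\le1$. Let $\nu$ be the law of $e$. By exchangeability,
$$u^\top\mathbb E[Q^\top n]=c_B\big(\mathbb E[\psi_\nu(e)\,u^\top x]+O_\prec(\Lambda^3p^{-1/2})\big).$$
By Lemmas 2 and 5, replacing $\psi_\nu$ with $\psi_{\nu^\circ}$ costs $O_\prec(p^{-1/2})$.

Next write the increments of the monotone function $\psi_{\nu^\circ}$ as integrals of half-line indicators. Its cubic growth gives $\int(1+|s|)^{-5}\mathrm d\psi_{\nu^\circ}(s)\lesssim1$. Lemma 2 therefore lets us replace $e$ with $e^\circ$ at the same cost. The result is $u^\top F_B$.

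**Step 5 (Large batches).** Let $B>p^{1-\varepsilon}$. Put $H^2=BR^2+B^2\|d\|^2/p$, so that $c_B=BR/(H\sqrt p)$. Replacing $d$ with $\tilde d$ changes $H$ by $O_\prec(B/p)$. Also $\|\tilde{\mathbf e}\|^2=BR^2+O_\prec(Bp^{-1/2}+\sqrt B)$. So (13) gives
$$\|X\tilde{\mathbf e}\|-H\prec H(p^{-1/2}+B^{-1/2})+B/p .$$
Lemma 1(d) gives $\|S\|^{1/2}\prec1+B/p$. By (9) and (12),
$$Q^\top n-X\tilde{\mathbf e}/H\prec p^{-1/2}+B^{-1/2}+c_Bp^{-1/2}\lesssim c_B\,p^{-1/2+\varepsilon},$$
where we used $c_B\gtrsim p^{-\varepsilon/2}$. Finally, $\mathbb E[X\tilde{\mathbf e}]/H=c_B\tilde d/R$, and $F_B=d/R+O_\prec(B^{-1/2})$ by Lemma 6.

In both regimes the error is $O_\prec(c_Bp^{-1/2+\varepsilon})$, and $\varepsilon$ was arbitrary. □

### 6.3 The equilibrium

From now on $F_B(v)=F_B(v;\tau_0,\rho_0)$. When $\mu=0$, we must show that the origin is not an equilibrium.

**Lemma 7** (Signal at the origin). *Let $1\le J<\infty$, $R_0^2=\tau_0^2+\mathbb Ey^2$ and $e^\circ=\tau_0Z-y$. There are $s_1,\dots,s_J\in\mathbb R^r$ such that, as $B\to\infty$,*
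$$U^\top F_B(0)=\sum_{i=1}^Js_iB^{1/2-i}-\frac{\mathcal P_J(\rho_0)}{\rho_0^JR_0^{2J+1}}\,\mathbb E[y^{2J+1}z]\,B^{-J}+o(B^{-J}).$$
*The first coefficient is*
$$s_1=\frac2{\pi\sqrt{\rho_0}}\int_0^\infty\frac{\mathbb E[ze^\circ/((e^\circ)^2+t^2)]}{\mathbb E\,h_t(e^\circ)}\,\mathrm dt .$$

*Proof.* In this proof write $e=e^\circ$, $\rho=\rho_0$ and $\beta=B-1$. By the binomial formula, $\mathbb E[ze^{2i+1}]=0$ for $i<J$, and $M:=\mathbb E[ze^{2J+1}]=-\mathbb E[y^{2J+1}z]$.

**Step 1 (A one-variable kernel).** For $w\ge0$ put $\alpha=w/(1+w)$, and define
$$\mathcal K_t(w)=\alpha\,\mathbb E\frac{ze}{t^2+(1+\rho\alpha)e^2},\qquad\bar Y_t=\frac\rho\beta\sum_{i=2}^B(1+t^2)h_t(e_i).$$
Formula (10) becomes
$$U^\top F_B(0)=\frac{2\sqrt{\rho B}}\pi\int_0^\infty\mathbb E\,\mathcal K_t\Big(\frac{1+t^2}{\beta\bar Y_t}\Big)\mathrm dt. \tag{16}$$
A finite geometric series and the vanishing moments give
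$$\mathcal K_t(w)=(-1)^J\alpha(1+\rho\alpha)^J\,t^{-2J}\,\mathbb E\frac{ze^{2J+1}}{t^2+(1+\rho\alpha)e^2}.$$
So $\mathcal K_t$ and its first $J+1$ derivatives are $O(\varpi(t))$ on $[0,\infty)$. Here $\varpi(t)=t^{-2J-2}$ for $t\ge1$, and $\varpi(t)=\mathbb E[\|z\||e|/(e^2+t^2)]$ for $t<1$. The function $(1+t^2)^J\varpi(t)$ is integrable. As $t\to\infty$,
$$t^{2J+2}\mathcal K_t\to(-1)^JM\,\mathcal K_\infty,\qquad\mathcal K_\infty(w)=\alpha(1+\rho\alpha)^J,$$
uniformly, together with these derivatives.

**Step 2 (Negative moments).** The AM–GM and Jensen inequalities give, for $\beta\ge4k$,
$$\mathbb E\bar Y_t^{-k}\le\rho^{-k}\big(\mathbb E\min(1,e^2)^{-1/4}\big)^{4k}.$$
The right side is finite because $e$ has bounded density.

The mean of $\bar Y_t$ is bounded above and below, uniformly in $t$. Its central moments are polynomials in $1/\beta$ with coefficients bounded in $t$. Expand $\bar Y_t^{-i}$ about the mean, with remainder of order $2J+2$. This shows that $\mathbb E\bar Y_t^{-i}$ is a polynomial in $1/\beta$ plus $O(\beta^{-J-1})$, uniformly in $t$. The coefficients are bounded, and the constant term is $(\mathbb E\bar Y_t)^{-i}$.

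**Step 3 (Polynomial part).** Split $\mathcal K_t$ into its Taylor polynomial of degree $J$ at $0$ and a remainder $\mathcal K_t^{\rm rem}$. The polynomial has no constant term. By Steps 1 and 2, it contributes $\sum_{i=1}^Js_iB^{1/2-i}+O(B^{-J-1/2})$ to (16). Its linear term gives the stated $s_1$.

**Step 4 (Remainder).** We have $\|\mathcal K_t^{\rm rem}(w)\|\lesssim\varpi(t)\min(w^{J+1},w^J)$. So the range $t<1$ contributes $O(B^{-J-1/2})$ to (16).

For $t\ge1$, substitute $t=\sqrt{\rho\beta}\,R_0s$. For fixed $s>0$, we have $\bar Y_t\to\rho R_0^2$ in probability, so the argument of $\mathcal K_t$ tends to $s^2$. Step 2 gives uniform integrability, and the rescaled integrand is dominated by $C\min(1,s^{-2})$. The contribution to (16) is therefore
$$\frac2\pi\,\frac{(-1)^JM}{\rho^JR_0^{2J+1}B^J}\int_0^\infty s^{-2J-2}\,\mathcal K_\infty^{\rm rem}(s^2)\,\mathrm ds+o(B^{-J}).$$
Now $\mathcal K_\infty(w)=\sum_i\binom Ji\rho^i(w/(1+w))^{i+1}$. Subtracting the Taylor polynomial gives the analytic continuation of the beta integral. With $\Gamma(\cdot)$ the gamma function, the last integral equals
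$$\sum_{i=0}^J\binom Ji\rho^i\,\frac{\Gamma(i-J+\frac12)\,\Gamma(J+\frac12)}{2\,i!}=(-1)^J\frac\pi2\,\mathcal P_J(\rho).$$
Here we used $\Gamma(\frac12-J)\Gamma(\frac12+J)=(-1)^J\pi$ and $\prod_{l<i}(J-l)(J-l-\frac12)=4^{-i}(2J)!/(2J-2i)!$. □

**Proposition 1** (A nonzero attracting equilibrium). *Let $K_0=a_0+\|\mu\|+2$. There is $c_1>0$ such that, for all large $B$, some $v_B\in\mathbb R^r$ independent of $p$ satisfies $\|v_B-\mu\|\le1/2$ and*
$$\langle F_B(v),\,v-Uv_B\rangle\ge c_1\|v-Uv_B\|^2\qquad(\|v\|\le2K_0). \tag{17}$$
*Under Assumption 5, $v_B$ has the asymptotics stated in Theorem 2.*

*Proof.* By Lemma 6, for large $B$ the map $v\mapsto U\mu+\Phi(v)$ is a $\frac12$-contraction of this ball. It preserves the teacher subspace, and its restriction there does not depend on $p$. Let $Uv_B$ be its fixed point. Then (11) gives (17), and $v_B=\mu+O(B^{-1/2})$. This settles the case $J=0$.

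If $J\ge1$, then $\mu=0$ and $\|Uv_B-\Phi(0)\|\lesssim B^{-1/2}\|v_B\|$. Also $\Phi(0)=-(R_0+o(1))F_B(0)$. Under Assumption 5, the coefficient of $B^{-J}$ in Lemma 7 is nonzero. The first nonzero term of that expansion determines $\ell$ and $v_\infty$. □

**Example 1** (Cubic Hermite teacher). Let $y=z^3-3z$, so that $\mu=0$. A value $y\in(0,2)$ has one preimage in each of $(-\sqrt3,-1)$, $(-1,0)$ and $(\sqrt3,2)$. The function $z\exp(-z^2/2)/(z^2-1)$ decreases on $z>1$, so $\mathbb E[z\mid y]<0$ for these values. For $y>2$ the only preimage is positive. By symmetry, $y\,\mathbb E[z\mid y]$ has the sign of $y^2-4$. In particular, $\mathbb E[y^3z]=\mathbb E[zy(y^2-4)]>0$, so $J=1$.

Let $Z_3$ be standard normal in $\mathbb R^3$, and let $u$ be a unit vector. The formula for the radial density of a shifted Gaussian gives
$$\Upsilon_t(y):=\frac1y\,\mathbb E_Z\frac{y+\tau_0Z}{(y+\tau_0Z)^2+t^2}=\mathbb E_{Z_3}\frac1{t^2+\|yu+\tau_0Z_3\|^2},$$
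which is strictly decreasing in $|y|$. Therefore, for every $t>0$,
$$\mathbb E\frac{ze^\circ}{(e^\circ)^2+t^2}=\mathbb E\big[zy\,(\Upsilon_t(2)-\Upsilon_t(y))\big]>0 .$$
Hence $s_1>0$ and $\ell=1$, whatever the value of $\rho_0$.

### 6.4 The trajectory

*Proof of Theorem 2.* Put
$$\bar v_t=a_0W_t^\top\mathbf 1/\sqrt m,\qquad V_t=\|\bar v_t-Uv_B\|^2,\qquad\gamma=a_0\eta\sqrt{B/p}=a_0c\,\delta^2B/p .$$
Choose $C'$ so that $K_0^2\delta^{c_1C'/2}\le\delta^2/4$ for all $\delta\le1/2$. Set $T=\lceil C'\gamma^{-1}\log(1/\delta)\rceil$, which corresponds to $C=C'/(a_0c)$. Then choose $c$ so small that
$$c_1\gamma\le\tfrac12,\qquad 2a_0c\le c_1/4,\qquad 2a_0c\,\delta^2\,T\gamma\le\tfrac12 .$$
Let $T_*$ be the first time at which one of the following fails:
$$\|W_t\|\le\log^2p,\qquad\|W_t-W_0\|_F\le\delta p^{0.49},\qquad V_t\le K_0^2. \tag{18}$$
All sums below are stopped at $T_*$.

**Step 1 (Drift).** The row space of $Q$ lies in the span of the batch, which is a uniformly random subspace. So for every fixed unit $u$,
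$$\mathbb E_t\|Qu\|^2\le B/p,\qquad\text{and hence}\qquad\|\mathbb E_tQ\|\le\sqrt{B/p}. \tag{19}$$
Before $T_*$ we have $\varepsilon_W\le2\delta p^{-0.01}$. By Lemma 3, $W_t$ is regular, and $(v,\tau,\rho,n)$ is within $o(\delta)$ of $(\bar v_t,\tau_0,\rho_0,\mathbf 1/\sqrt m)$. Also $c_B=\sqrt{B/p}\,(1+o(\delta))$, because $B/p\le p^{-1/3}$. Theorem 1, Lemma 6 and (19) give
$$\mathbb E_t[\bar v_{t+1}-\bar v_t]=-\gamma\big(F_B(\bar v_t)+o(\delta)\big).$$
We always have $\|\bar v_{t+1}-\bar v_t\|^2\le a_0^2\eta^2=a_0c\gamma\delta^2$. So (17) and (19) yield martingale differences $M_t$ with
$$V_{t+1}\le(1-c_1\gamma)V_t+2a_0c\gamma\delta^2+M_{t+1},\qquad\mathbb E_tM_{t+1}^2\le4\gamma^2V_t. \tag{20}$$

**Step 2 (The process does not stop).** We have $V_0\le(K_0-1)^2$ and $\gamma^2T=o(1)$. Summing (20) and applying Doob's inequality keeps $V_t\le K_0^2$ with probability $1-o(1)$.

In operator norm, the conditional means of the steps sum to at most $T\eta\sqrt{B/p}=O(\log p)$. For the fluctuations we use the matrix Azuma inequality [Tropp, 2012, Theorem 7.1]. A sum of $T$ martingale differences in $\mathbb R^{m\times p}$, each of norm at most $2\eta$, has norm above $s$ with probability at most $(m+p)\exp(-s^2/(32T\eta^2))$. Since $T\eta^2=O(1)$, the first bound in (18) persists.

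For the Frobenius norm, (19) gives $\|\mathbb E_t\Pi Q\|_F\le\sqrt{B/p}$. The columns of $(I-\Pi)Q$ lie in the range of $\Xi$, and its rows lie in the range of $X$. By Lemma 1(d), outside a negligible event,
$$(I-\Pi)Q=\Xi\,\Omega X^\top,\qquad\Omega\in\mathbb R^{B\times B},\quad\|\Omega\|\lesssim1 .$$
If $\|A\|_F=1$, every entry of $\Xi^\top AX$ has second moment $O_\prec(p^{-2})$. Off the diagonal this follows from independence, and on the diagonal from Lemma 1(b). By Cauchy–Schwarz,
$$\|\mathbb E_tQ\|_F\prec\sqrt{B/p}+B^{3/2}/p .$$
Since $T\eta\prec\sqrt{p/B}$, the means sum to $O_\prec(1+B/\sqrt p)=O_\prec(p^{1/6})$. The martingale part has root mean square at most $\eta\sqrt{TB}\prec\delta p^{1/3}$. Both are $o(\delta p^{0.49})$, because $\delta\ge p^{-0.3}$. Thus $T_*>T$ with probability $1-o(1)$.

**Step 3 (Final accuracy).** By (20),
$$\mathbb E[V_t\mathbf 1\{t<T_*\}]\le(1-c_1\gamma)^tK_0^2+\delta^2/4 .$$
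Iterating (20) on the event $T_*>T$ gives
$$V_T\le\delta^2/2+\sum_{t<T}(1-c_1\gamma)^{T-1-t}M_{t+1}.$$
The stopped sum has variance
$$O\big(\gamma^2T(1-c_1\gamma)^T+\gamma\delta^2\big)=O(\gamma\delta^2)=o(\delta^4).$$
Chebyshev's inequality and $\|v(W_T)-\bar v_T\|=o(\delta)$ give $\|v(W_T)-Uv_B\|\le\delta$ with probability $1-o(1)$.

**Step 4 (Alignment).** Formula (4) applies at $W_T$. The function $v\mapsto v^\top\Sigma_\star v/\sqrt{\|v\|^4+b_0^4/m}$ has gradient $O(1/\max\{\|v\|,p^{-1/4}\})$. By Proposition 1, after enlarging $B_0$, we have $\|v_B\|\asymp B^{-\ell/2}$. Replacing $v(W_T)$ with $Uv_B$ in (4) gives (i) and (ii). □

## References

[Draft] *Separation in Feature Alignment Between Muon and SGD.* Working draft.

J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*, 2022.

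D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries, 2026. arXiv:2602.05704.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research*, 22, 2021.

G. Braun, H. Bao, W. Huang, and M. Imaizumi. Spectral gradient descent mitigates anisotropy-driven misalignment: A case study in phase retrieval, 2026. arXiv:2601.22652.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143:1–40, 2009.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard, and L. Zdeborová. The Gaussian equivalence of generative models for learning with shallow neural networks. *Mathematical and Scientific Machine Learning*, PMLR 145, 2022.

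K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*, 2024.

J. Kim, E. Nichani, D. Wu, A. Bietti, and J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory, 2026. arXiv:2603.26554.

A. Kumar. Can representation learning decouple from loss minimization? Polar updates have an answer, 2026. arXiv:2609.36240.

J. D. Lee, K. Oko, T. Suzuki, and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*, 2024.

E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, and C. Paquette. Phases of Muon: When Muon eclipses SignSGD, 2026. arXiv:2605.09552.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

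R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima, 2026. arXiv:2609.32861.
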